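# The Price of Dropping Cross-Derivative Constraints in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dugas et al. (2009) enforce monotonicity and convexity by summing, with positive weights, hidden units that have these properties. Their universality theorem requires the target to have non-negative cross-derivatives as well. We ask whether any other hidden unit removes this requirement. We consider non-negative sums, of unlimited width, of units that each satisfy the constraints, and uniform approximation of bounded Lipschitz targets on a cube of fixed dimension $n$. Among downward closed systems of sign constraints that include monotonicity, only those of the product form used by Dugas et al. admit a universal family of units with finite pseudo-dimension. If one keeps only positivity, monotonicity in $n\ge2$ inputs and separate convexity in $c$ of them, the pseudo-dimension needed for accuracy $\varepsilon$ has exact order $\varepsilon^{-(n-1/2)}$ for $c=1$, and $\varepsilon^{-(n-1)}$ otherwise. For $c\ge1$, networks with a single unit attain this order. Of the two cross-derivative constraints imposed on call option prices, the second-order one can be dropped by using a new three-parameter unit, and the third-order one cannot be dropped.

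**Keywords:** neural networks, universal approximation, shape constraints, pseudo-dimension, lower bounds

## 1. Introduction

A simple way to guarantee the shape of a network's output is to give that shape to every hidden unit and to keep the output weights non-negative. Dugas et al. (2009) do this with products of softplus and sigmoid functions. For the price $f(x,t)$ of a call option with moneyness $x$ and time to maturity $t$, the desired shape is

$$f\ge0,\qquad \partial_xf\ge0,\qquad \partial_tf\ge0,\qquad \partial_x^2f\ge0. \tag{1}$$

Their networks also satisfy

$$\partial_x\partial_tf\ge0,\qquad \partial_x^2\partial_tf\ge0, \tag{2}$$

and universality is proved for targets obeying both (1) and (2). They point out that the Black–Scholes formula does not obey (2). Later experiments found that hard-constrained networks can fit market prices poorly (Chataigner et al., 2020). One would therefore like a better unit, for which (1) is enough.

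The results of this paper (Section 2) show that no fixed parametric unit of the usual kind will do, and measure how complex the units must become. First, we prove a dichotomy for downward closed systems of constraints, of any order and in any number of inputs. Either all the cross-derivative constraints are present, or the complexity of each unit must grow as a power of $1/\varepsilon$, whatever the width. Second, we find the exact power when all the cross-derivative constraints of Dugas et al. are dropped, for every number of convex and monotone inputs. Third, in Section 3, we settle the four ways of keeping or dropping the two constraints in (2). The longer proofs are in the appendices.

## 2. Theory

Let $D=[0,1]^n$. Given positive integers $r=(r_1,\dots,r_n)$, consider the sets of multi-indices

$$\mathcal P(r)=\{ke_j: 1\le j\le n,\ 0\le k\le r_j\},\qquad \mathcal B(r)=\{\alpha:0\le\alpha_j\le r_j\text{ for all }j\}.$$

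A *system* is a set $\mathcal A$ with $\mathcal P(r)\subset\mathcal A\subset\mathcal B(r)$. It stands for the constraints $\partial^\alpha f\ge0$, $\alpha\in\mathcal A$. Thus $\mathcal P(r)$ has no cross-derivative constraint, and the *box* $\mathcal B(r)$ has all of them. Dugas et al. use the box with $r=(2,\dots,2,1,\dots,1)$.

To allow units with kinks and jumps, we use differences. Write $\Delta^\alpha=\Delta_1^{\alpha_1}\cdots\Delta_n^{\alpha_n}$, where $\Delta_j$ is the forward difference in $x_j$ with step $h_j>0$. A function $u$ on $D$ *satisfies* $\mathcal A$ if $\Delta^\alpha u\ge0$, wherever defined, for all $\alpha\in\mathcal A$ and all steps. Such a function is non-negative and non-decreasing.

The targets form the class $\mathcal F(\mathcal A)$ of smooth functions $f$ that satisfy $\mathcal A$ and have $f\le1$ and $\partial_jf\le1$ for all $j$. Smoothness does not affect any order below, since Bernstein polynomials preserve the constraints, the bound and the Lipschitz constants.

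**Definition 1** *A **unit** for $\mathcal A$ is a function $u$ that satisfies $\mathcal A$ and is normalized by $u(1,\dots,1)=1$. A family $\mathcal U$ of units is **$\varepsilon$-universal** if every $f\in\mathcal F(\mathcal A)$ is within $\varepsilon$, uniformly on $D$, of a network*

$$g=\sum_{i=1}^Hw_iu_i,\qquad w_i\ge0,\quad u_i\in\mathcal U,\quad H\text{ arbitrary}. \tag{3}$$

*It is **universal** if this holds for all $\varepsilon>0$. We denote by $p(\mathcal A,\varepsilon)$ the least pseudo-dimension of an $\varepsilon$-universal family.*

If (3) is to satisfy $\mathcal A$ for all positive weights, then each $u_i$ has to satisfy it, as the definition requires. A non-negative output bias is a multiple of a constant unit, and adding that unit raises the pseudo-dimension by at most one.

The pseudo-dimension of $\mathcal U$ is the VC dimension of the sets $\{(x,y):u(x)\ge y\}$, $u\in\mathcal U$. It is finite for any family given by a fixed formula with real parameters, arithmetic operations, comparisons, exponentials and logarithms (Laskowski, 1992; Wilkie, 1996). A unit may therefore be an entire deep sigmoid, softplus or ReLU network of fixed size.

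Failures of universality are known for particular activations. One hidden layer of positive-weight sigmoids or thresholds misses some monotone functions (Daniels and Velikova, 2010; Mikulincer and Reichman, 2022). Monotone ReLU networks miss the maximum function (Bakaev et al., 2025). Our bounds apply to all units at once.

The closest result of that generality that we know is qualitative. Johansen (1974) showed that extremal convex functions of two variables are dense among convex functions. It is also classical that the extremal monotone functions are the multiples of indicators of upper sets. Maiorov and Ratsaby (1999) bound the approximation power of classes of finite pseudo-dimension. Such bounds do not apply to (3), since unlimited width can make the pseudo-dimension of the networks infinite.

Throughout, $\varepsilon$ is sufficiently small. The positive constants $C$ and $\kappa$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the system and may change from line to line.

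### 2.1 Systems That Admit Units of Finite Pseudo-Dimension

A *vertex* of the box is an index $\alpha$ with $\alpha_j\in\{0,r_j\}$ for all $j$.

**Theorem 2** *Let $\mathcal A$ be a system, and let $k=\max_{\alpha\in\mathcal A}|\alpha|$ be its largest total order. If some vertex of $\mathcal B(r)$ is missing from $\mathcal A$, then*

$$p(\mathcal A,\varepsilon)\ge\kappa\,\frac{\varepsilon^{-1/k}}{\ln(1/\varepsilon)}.$$

*A downward closed system has a universal family of finite pseudo-dimension if and only if it is the whole box.*

**Proof** The lower bound is proved in Section A.3. A downward closed system other than the box misses the vertex $r$, which gives the "only if" part.

The "if" part is essentially the theorem of Dugas et al., for arbitrary orders. Take the normalized products $\prod_j\psi_j(x_j)$, where $\psi_j(x)$ is either $x^i$ with $0\le i<r_j$, or $(x-a)_+^{r_j-1}$ with $0\le a<1$. Here $(x-a)_+^0$ means the threshold $\theta(x-a)=1_{\{x\ge a\}}$. These products are units, and their family has finite pseudo-dimension.

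Apply Taylor's formula at $0$, with integral remainder, in each variable. It writes $f\in\mathcal F(\mathcal B(r))$ as a finite sum of integrals of such products against bounded non-negative densities. Rounding the knots $a$ down to multiples of $1/T$ gives a network (3) with uniform error tending to zero as $T\to\infty$. □

When $r=(1,\dots,1)$, every index is a vertex. In that case none of the $2^n-n-1$ cross-derivative constraints can be spared.

### 2.2 The Exact Cost of Dropping All Cross-Derivatives

We now return to $c$ convex inputs and $n-c$ inputs that are only monotone.

**Theorem 3** *Let $n\ge2$ and $0\le c\le n$. Let $r_j=2$ for $j\le c$ and $r_j=1$ for $j>c$. Then*

$$p(\mathcal P(r),\varepsilon)\asymp\begin{cases}\varepsilon^{-(n-1/2)}&\text{if }c=1,\\ \varepsilon^{-(n-1)}&\text{if }c\ne1.\end{cases}$$

*For $c\ge1$, this order is attained by a family for which $H=1$ always suffices. For $c\ge2$, both statements remain true when any of the constraints $\partial_i\partial_jf\ge0$, $i\ne j$, are added.*

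The lower bounds are proved in Appendix A and the upper bounds in Appendix B. With the full box, simple units reach any accuracy as the width grows. Without cross-derivative constraints, and with a convex input, unlimited width saves at most a constant factor in the complexity of the units.

The upper bound for $c\ge2$ rests on an entropy estimate, proved in Section B.2.

**Proposition 4** *For $c\ge2$, consider the smooth functions $f:[0,1]^c\to[0,1]$ that are convex in each variable separately and have $|\partial_jf|\le1$ for all $j$. They can be covered by $\exp(O(\varepsilon^{-(c-1)}))$ uniform balls of radius $\varepsilon$.*

For jointly convex functions the exponent is $c/2$ (Bronshtein, 1976). Theorem 3 with $c=n$ shows that the exponent $c-1$ cannot be lowered here.

## 3. Consequences for Call Option Prices

For $r=(2,1)$ there are four systems, and they have three different behaviors.

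**Theorem 5** *For functions satisfying (1), the quantity $p(\mathcal A,\varepsilon)$ has the following orders.*

| Constraints kept from (2) | $p(\mathcal A,\varepsilon)$ |
|---|---|
| neither | $\asymp\varepsilon^{-3/2}$ |
| only $\partial_x\partial_tf\ge0$ | $\asymp\varepsilon^{-1}$ |
| only $\partial_x^2\partial_tf\ge0$ | $O(1)$ |
| both | $O(1)$ |

*In the third case, the following units, with $0\le s\le s'\le1$, form a universal family:*

$$\theta(t-s),\qquad \frac{(x-a)_+}{1-a}\,\theta(t-s)\quad(0\le a<1),\qquad x\,\theta(t-s)+(a-x)_+\,\theta(t-s')\quad(0<a\le1). \tag{4}$$

**Proof** The first and last rows follow from Theorems 3 and 2. The lower bound in the second row is proved in Section A.5.

For the two remaining upper bounds, let $T=\lceil2/\varepsilon\rceil$. Define $\tilde f$ from $f$ by rounding $t$ down to a multiple of $1/T$, and interpolating linearly in $x$ between multiples of $1/T$. Then $|f-\tilde f|\le\varepsilon$, and we represent $\tilde f$ exactly.

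Suppose that $\partial_x\partial_tf\ge0$. The $x$-slopes of $\tilde f$ form a non-negative $T\times(T+1)$ array that is non-decreasing in both indices. This array is a non-negative combination of indicators of non-empty upper sets, of which there are at most $2^{2T+1}$. Integrating such an indicator in $x$ gives $(x-a(t))_+$ with $a(\cdot)$ non-increasing, which is a multiple of a unit. The remaining term $\tilde f(0,t)$ is a non-negative combination of the $T+1$ units $\theta(t-j/T)$. A family of $N$ functions has pseudo-dimension at most $\log_2N$, which here is $O(1/\varepsilon)$.

Suppose instead that $\partial_x^2\partial_tf\ge0$. As $t$ grows, the last function in (4) equals $0$, then $x$, then $\max(x,a)$. Its jumps are non-negative and convex in $x$, so it is a unit, as are the other two. Write

$$\tilde f(x,t)=\sum_{j=0}^T\psi_j(x)\,\theta(t-j/T).$$

Each $\psi_j$ is non-negative, convex and piecewise linear. Expanding it around a point of minimum writes it as a non-negative combination of $1$, of calls $(x-a)_+$ with $0\le a<1$, and of puts $(a-x)_+$ with $0<a\le1$.

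Let $\lambda_j$ be the weight of the call $x=(x-0)_+$, and let $\pi_j$ be the total weight of the puts. The slope of $\psi_j$ at $0$ is $\lambda_j-\pi_j$. Since $\tilde f$ is non-decreasing in $x$,

$$\sum_{i\le j}\pi_i\le\sum_{i\le j}\lambda_i\qquad\text{for all }j.$$

Proceeding in order of $j$, and splitting weights as needed, we can therefore pair each put with an equal weight of the function $x$ at the same or an earlier time. The pairs are multiples of units of the third kind. All other terms are multiples of units of the first two kinds. □

The indispensable constraint is thus $\partial_x^2\partial_tf\ge0$. By Equation (12) of Dugas et al., the Black–Scholes price violates it at the money.

## 4. Conclusions

The cross-derivative assumptions of Dugas et al. do not come from an unlucky choice of activation functions. Among downward closed systems, they are necessary for any universal non-negative sum of shape-respecting units of finite pseudo-dimension. We have found the exact order of the cost of removing all of them, and shown that exactly one can be removed at bounded cost in the option pricing case.

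The lower bounds concern the model (3). They do not cover a minimum or maximum as output layer, as in Sill (1997), or unconstrained units whose output weights are tied by joint inequalities.

## Appendix A. Proofs of the Lower Bounds

### A.1 Outline of the Proofs

We perturb a fixed target by many small bumps with random signs, a device going back to Kolmogorov and Tikhomirov (1959). A good network must correlate with the signs. Its weights are non-negative and have a bounded sum, so one of its units must correlate with them too. This is the usual invariance of Rademacher averages under convex hulls (Bartlett and Mendelson, 2002).

A unit could achieve the correlation cheaply if its differences were concentrated on a few bumps. Product units do this when the system is a box. The main work is to exclude it in the other cases, by bounding a sum of squared differences for *every* unit. The family must then have exponentially many distinguishable members, and counting them bounds its pseudo-dimension from below.

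### A.2 Two Lemmas

We use two standard facts.

* For $N$ vectors $v$ of squared Euclidean norm at most $V$, and independent uniform signs $\sigma$, we have $E\max_v|\langle\sigma,v\rangle|\le\sqrt{2V\ln(2N)}$ (Massart, 2000).
* A family of pseudo-dimension at most $p$ gives at most $\sum_{i\le p}\binom Qi$ patterns of answers to $Q$ questions of the form "is $u(x)\ge y$?" (Sauer, 1972). This sum is at most $(Q+1)^p$. It is also at most $(eQ'/p)^p$ for real $p>0$ and $Q'\ge\max(Q,p)$.

Fix a multi-index $\alpha$, steps $h_1,\dots,h_n$, and a set $G$ of $M$ points of the lattice $\Lambda=\prod_j(\alpha_j+1)h_j\mathbb Z$. The differences $\Delta^\alpha u(z)$, $z\in G$, use pairwise disjoint sets of points. Let $X$ be the union of these sets, and assume $X\subset D$.

Fix a smooth $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$. Given a function $f_0$, an amplitude $0<\delta\le1$ and signs $\sigma\in\{-1,1\}^G$, set

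$$\varphi_z(x)=\prod_j\varphi\Big(\frac{x_j-z_j}{h_j}-\alpha_j\Big),\qquad f_\sigma=f_0+\delta\sum_{z\in G}\sigma_z\varphi_z.$$

For $z,z'\in G$, the difference $\Delta^\alpha\varphi_z(z')$ is $1$ if $z=z'$ and $0$ otherwise. The bumps have disjoint supports, so

$$|\partial^\gamma(f_\sigma-f_0)|\le C_\gamma\,\delta\prod_jh_j^{-\gamma_j}. \tag{5}$$

Finally, put

$$\varepsilon=2^{-|\alpha|-1}\delta,\qquad \rho=2^{-|\alpha|-3}\delta,\qquad \bar u=\rho\lfloor u/\rho\rfloor,\qquad L_\sigma(u)=\sum_{z\in G}\sigma_z\Delta^\alpha u(z).$$

In each application, $\delta$ is a constant times a power of a free small parameter $h$. All small values of $\varepsilon$ are therefore covered.

**Lemma 6** *Suppose that every $f_\sigma$ is in $\mathcal F(\mathcal A)$ and that $\mathcal U$ is $\varepsilon$-universal. Then*

$$E\max_{u\in\mathcal U}|L_\sigma(\bar u)|\ge M\delta/8. \tag{6}$$

*If also $\sum_{z\in G}(\Delta^\alpha u(z))^2\le V$ for all $u\in\mathcal U$, then the number $N$ of distinct restrictions $\bar u|_X$ satisfies*

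$$\ln(2N)\ge\frac{M^2\delta^2}{128\,V}. \tag{7}$$

**Proof** Let $g=\sum w_iu_i$ be within $\varepsilon$ of $f_\sigma$. Then $\sum w_i=g(1,\dots,1)\le2$, and

$$2\sup_{u\in\mathcal U}|L_\sigma(u)|\ge L_\sigma(g)\ge L_\sigma(f_\sigma)-2^{|\alpha|}M\varepsilon=L_\sigma(f_0)+M\delta/2.$$

Taking expectations gives $E\sup_u|L_\sigma(u)|\ge M\delta/4$.

Changing $u$ by at most $\rho$ on $X$ changes $L_\sigma(u)$ by at most $M\delta/8$. This proves (6). It also shows that, if we keep one unit $u$ for each restriction $\bar u|_X$, the expected maximum over these $N$ units is at least $M\delta/8$. Massart's inequality then gives (7). □

Sauer's bound alone would lose a logarithm in passing from $N$ to the pseudo-dimension. Monotonicity removes this loss.

**Lemma 7** *For all $A\ge1$ and $\eta>0$ there is $\beta>0$ with the following property. Let $\mathcal V$ be a set of $I\times T$ arrays with non-decreasing rows and integer entries in $[0,AT]$. If $|\mathcal V|>e^{\eta IT}$, then the pseudo-dimension of $\mathcal V$ exceeds $\beta IT$.*

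**Proof** Fix a positive integer $L$, and record the entries in columns $L,2L,\dots$. Each row has at most

$$\binom{\lfloor AT\rfloor+\lfloor T/L\rfloor}{\lfloor T/L\rfloor}\le\big(e(AL+1)\big)^{T/L}$$

possible records.

Given the record, every other entry lies between its two recorded neighbors, with $0$ and $AT$ used at the ends. In each row, these intervals have total length at most $LAT$. The array is thus determined by the answers to at most $LAIT$ threshold questions, which depend only on the record.

If the pseudo-dimension is at most $\beta IT$, with $\beta\le1$, Sauer's bound gives

$$\frac{\ln|\mathcal V|}{IT}\le\frac{\ln(e(AL+1))}{L}+\beta\ln\frac{eLA}{\beta}.$$

Choose $L$ large and then $\beta$ small, so that the right side is at most $\eta$. □

Below, $\mathcal U$ is an $\varepsilon$-universal family of pseudo-dimension $p$, and $a_0>0$ is a sufficiently small constant. Except in Section A.5, we take

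$$f_0(x)=\tfrac12e^{x_1+\dots+x_n-n},\qquad G=\Lambda\cap[1/4,1/2]^n. \tag{8}$$

This $f_0$ and all its derivatives lie in $[e^{-n}/2,1/2]$, and $X$ is a product set.

### A.3 Proof of the Lower Bound in Theorem 2

Let $S$ be the support of a missing vertex. The indices of $\mathcal A$ supported in $S$ form a system $\mathcal A_S$ in the variables $x_S$. Its targets, viewed as functions on $D$, belong to $\mathcal F(\mathcal A)$. Setting the other variables to $1$ turns units for $\mathcal A$ into units for $\mathcal A_S$ and does not increase the pseudo-dimension. Hence $p(\mathcal A,\varepsilon)\ge p(\mathcal A_S,\varepsilon)$. The largest order in $\mathcal A_S$ is at most $k$, so we may assume that $r\notin\mathcal A$.

Choose $\alpha\in\mathcal A$ with $|\alpha|=k$, and choose $j$ with $m:=\alpha_j<r_j$. Use (8), with all steps equal to $h$ and $\delta=a_0h^k$. By (5), every $f_\sigma$ is in $\mathcal F(\mathcal A)$. Also $M\asymp h^{-n}$.

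Let $u$ be a unit, let $x_j\le1/2$, and let $q=\lfloor1/(2h)\rfloor$. Newton's formula reads

$$u(x+qhe_j)=\sum_{i=0}^m\binom qi\Delta_j^iu(x)+\sum_{l=0}^{q-m-1}\binom{q-1-l}{m}\Delta_j^{m+1}u(x+lhe_j).$$

All its terms are non-negative, because $m+1\le r_j$. Since $u\le1$, it follows that

$$0\le\Delta_j^mu(x)\le\binom qm^{-1}\le Ch^m. \tag{9}$$

Fix $x_j\le1/2$, and write $x'$ for the other variables. Let $\chi(x')\ge0$ be smooth, supported in $[1/8,3/4]^{n-1}$ and equal to $1$ on $[1/4,1/2]^{n-1}$. Since $\Delta^\alpha u\ge0$,

$$\sum_{z\in G:\,z_j=x_j}\Delta^\alpha u(z)\le\sum_{x'\in h\mathbb Z^{n-1}}\chi(x')\,\Delta^\alpha u(x)\le Ch^{1-n}\,h^{k-m}\,h^m.$$

For the last inequality, sum by parts to move the $k-m$ differences in $x'$ onto $\chi$, and apply (9).

The terms on the left are non-negative, so their squares add up to at most $Ch^{2(k+1-n)}$. There are $O(1/h)$ values of $z_j$. We may therefore take $V=Ch^{2k+1-2n}$, and (7) gives $\ln(2N)\ge\kappa/h$.

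The restriction $\bar u|_X$ is determined by at most $|X|/\rho\le h^{-C}$ threshold questions. Hence $\ln N\le Cp\ln(1/h)$. Since $\varepsilon\asymp h^k$, the bound follows. □

### A.4 The Lower Bound for One Convex Input

For a smooth function $u(x,t)$,

$$\partial_tu\;\partial_x^2u=\partial_x(\partial_tu\,\partial_xu)-\tfrac12\,\partial_t\big((\partial_xu)^2\big).$$

The integral of the left side thus reduces to boundary terms. When both factors are non-negative, they cannot concentrate in the same place. This is the mechanism of compensated compactness (Murat, 1978). We need a discrete form.

**Lemma 8** *Let $u:[0,1]^2\to[0,1]$ be non-decreasing in both variables and convex in the first. Let $h\le1/4$, $q=\lfloor3/(4h)\rfloor$ and $0\le t_0<\dots<t_J\le1$. Put*

$$u_{ij}=u(ih,t_j),\qquad a_{ij}=u_{i+1,j}-2u_{ij}+u_{i-1,j},\qquad d_{ij}=a_{i,j+1}-a_{ij}.$$

*Then $\sum_{i=1}^{q-1}\sum_{j=0}^{J-1}d_{ij}^2\le52h$.*

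**Proof** Let $s_{ij}=u_{i+1,j}-u_{ij}$ for $0\le i<q$. Convexity and $0\le u\le1$ give $0\le s_{ij}\le4h$. Define the non-negative numbers

$$b_{ij}=u_{i,j+1}-u_{ij},\qquad S_{ij}=s_{i,j+1}+s_{ij},\qquad A_{ij}=a_{i,j+1}+a_{ij}=S_{ij}-S_{i-1,j}.$$

Clearly $|d_{ij}|\le A_{ij}$. Since $d_{ij}=b_{i+1,j}-2b_{ij}+b_{i-1,j}$, we also have $|d_{ij}|\le d_{ij}+4b_{ij}$. Multiplying the two bounds gives

$$d_{ij}^2\le(a_{i,j+1}^2-a_{ij}^2)+4b_{ij}A_{ij}. \tag{10}$$

The first term telescopes in $j$. Its total is at most $(\sum_ia_{iJ})^2\le(4h)^2\le4h$.

For the second term, sum by parts and use $b_{i+1,j}-b_{ij}=s_{i,j+1}-s_{ij}$:

$$\sum_{i=1}^{q-1}b_{ij}A_{ij}=b_{qj}S_{q-1,j}-b_{0j}S_{0j}-\sum_{i=0}^{q-1}(s_{i,j+1}^2-s_{ij}^2).$$

The sum of this expression over $j$ is at most $8h\sum_jb_{qj}+\sum_is_{i0}^2\le8h+4h$. Hence (10) sums to at most $4h+48h$. □

Now let $c=1$ and $n\ge2$. Use (8) with

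$$\alpha=2e_1+e_n,\qquad h_1=h,\qquad h_2=\dots=h_n=h^2,\qquad\delta=a_0h^2.$$

By (5), the perturbation changes $f_0$, its first derivatives and $\partial_1^2f_0$ by at most $Ca_0$. So $f_\sigma\in\mathcal F(\mathcal P(r))$. Here $M\asymp h^{1-2n}$.

Apply Lemma 8 in the variables $(x_1,x_n)$, for each of the $O(h^{4-2n})$ grid values of the others. This gives $V=Ch^{5-2n}\asymp M\delta^2$. By (7), $\ln(2N)\ge\kappa M$.

Arrange the integers $\bar u(x)/\rho$, $x\in X$, in rows parallel to $e_n$. The rows are non-decreasing and have length $T\asymp h^{-2}$. The entries are at most $1/\rho=O(T)$, and their number is $|X|\asymp M$. Lemma 7 gives $p\ge\kappa M\asymp\varepsilon^{-(n-1/2)}$. □

### A.5 The Lower Bound Along a Crease

We prove that $p(\mathcal A,\varepsilon)\ge\kappa\varepsilon^{-(n-1)}$ whenever $n\ge2$, $r_1=2$ and all indices in $\mathcal A$ have total order at most two. This covers the case $c\ge2$ of Theorem 3 and the second row of Theorem 5.

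Take $\alpha=e_1$, all steps equal to $h$, and $\delta=a_0h$. Let $z^0$ be a point of $(2h\mathbb Z)^n$ nearest to the center of $D$. With $T=\lfloor1/(16nh)\rfloor$, let

$$G=\Big\{z^0+2h\sum_{j=2}^nm_j(e_j-e_1):\ m_j\in\{1,\dots,T\}\Big\}.$$

Thus $M=T^{n-1}$, and $s(x)=x_1+\dots+x_n$ has a constant value $s_0$ on $G$. Using the softplus function $\zeta(y)=\ln(1+e^y)$, set

$$f_0(x)=\frac14+\frac1{4n}\left(s(x)+h\,\zeta\Big(\frac{s(x)-s_0}h\Big)\right).$$

The values of $f_0$ lie in $[1/4,7/8]$ and its first derivatives lie in $[1/(4n),1/(2n)]$. All its second derivatives are positive. They are at least $\kappa/h$ on the supports of the bumps, where $|s-s_0|\le(1+n/2)h$. By (5), $f_\sigma\in\mathcal F(\mathcal A)$.

Every unit is convex in $x_1$, so its slope in $x_1$ lies in $[0,4]$ on $\{x_1\le3/4\}$. We may take $V=16h^2M$, and (7) gives $\ln(2N)\ge\kappa M$.

Split $X=G\cup(G+he_1)$ into $2T^{n-2}$ rows, in each of which only $m_2$ varies. Along a row,

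$$u(x+2h(e_2-e_1))\ge u(x-2he_1)\ge u(x)-8h.$$

The integers $\bar u/\rho+\lceil8h/\rho\rceil m_2$ are therefore non-decreasing along rows. They are $O(T)$, since $\rho\asymp h$. Rounding and adding a fixed array do not increase the pseudo-dimension. Lemma 7 gives $p\ge\kappa M\asymp\varepsilon^{-(n-1)}$. □

### A.6 The Lower Bound Without Convex Inputs

Let $c=0$ and $n\ge2$. Use (8) with $\alpha=e_n$, all steps equal to $h$, and $\delta=a_0h$. Then $f_\sigma\in\mathcal F(\mathcal P(r))$ and $M\delta\asymp h^{1-n}$. We have

$$\bar u=\rho\sum_{1\le m\le1/\rho}1_{\{u\ge m\rho\}},$$

and the coefficients add up to at most $1$. So (6) remains true with the maximum taken over all the indicators $v=1_{\{u\ge m\rho\}}$.

Such an indicator jumps at most once on each line parallel to $e_n$. Hence $\sum_{z\in G}(\Delta_nv(z))^2\le Ch^{1-n}$. By Massart's inequality, the indicators have at least $\exp(\kappa h^{1-n})$ distinct restrictions to $X$. There are only $O(1/h)$ values of $m$, so the same holds for one fixed $m$, with a smaller $\kappa$.

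Write $X=X'\times X_n$. By monotonicity, each restriction is determined by the counts

$$y(x')=\#\{t\in X_n:u(x',t)\ge m\rho\},\qquad x'\in X'.$$

For $1\le l\le|X_n|$, we have $y(x')\ge l$ exactly when $u(x',t_l)\ge m\rho$, where $t_l$ is the $l$-th largest point of $X_n$. So the arrays $y$ have pseudo-dimension at most $p$. Their rows parallel to $e_1$ are non-decreasing, of length $T\asymp1/h$, with entries $O(T)$. Lemma 7 gives $p\ge\kappa|X'|\asymp\varepsilon^{-(n-1)}$. □

## Appendix B. Proofs of the Upper Bounds

### B.1 The Upper Bounds in Theorem 3

Let $c=0$ and $T=\lceil n/\varepsilon\rceil$. The function $f(\lfloor Tx\rfloor/T)$ is within $\varepsilon$ of $f$. It is a non-negative combination of the units $1_{\{\lfloor Tx\rfloor\in U\}}$, where $U$ runs over the non-empty upper sets of $\{0,\dots,T\}^n$. Points shattered by this family lie in pairwise incomparable cells, so at most one lies in each line of cells parallel to $e_n$. The pseudo-dimension is therefore at most $(T+1)^{n-1}$.

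Let $c\ge1$. Take an $\varepsilon$-net of $\mathcal F(\mathcal A)$ made of elements of $\mathcal F(\mathcal A)$, and normalize its non-zero members. This family is $\varepsilon$-universal with $H=1$. Its pseudo-dimension is at most the binary logarithm of its size.

A target is determined to within $O(\varepsilon)$ by $\varepsilon$-approximations of its slices at $O(\varepsilon^{-(n-c)})$ grid values of the last $n-c$ inputs. For $c=1$, each slice is a bounded Lipschitz convex function on an interval. Such functions have uniform entropy $O(\varepsilon^{-1/2})$ (Bronshtein, 1976). For $c\ge2$, Proposition 4 gives $O(\varepsilon^{-(c-1)})$ per slice. The totals are $O(\varepsilon^{-(n-1/2)})$ and $O(\varepsilon^{-(n-1)})$. □

### B.2 Proof of Proposition 4

We use adaptive dyadic partitions, following Birman and Solomjak (1967). For a cube or interval $Q$, let $\lambda Q$ denote its concentric dilate. A polynomial is *multi-affine* if it is affine in each variable.

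Let $\mu$ be the measure with density $\sum_j\partial_j^2f\ge0$. For an axis-parallel cube $Q\subset[0,1]^c$ of side $\ell$, integration along lines gives $\mu(Q)\le2c\,\ell^{c-1}$.

**A local estimate.** Let $\psi$ be smooth and convex on an interval $J$ of length $\ell$. Let $\Pi$ be the $L_2(J)$ projection onto affine functions. It is bounded on $L_1(J)$ by an absolute constant. We have

$$\int_J|\psi-\Pi\psi|\le C\ell^2\int_J\psi'',\qquad \sup_{\frac12J}|\psi|\le\frac C\ell\int_J|\psi|.$$

The first bound follows by subtracting a tangent line. The second follows by averaging, over $0\le t\le\ell/8$, the inequalities

$$2\psi(x+t)-\psi(x+2t)\le\psi(x)\le\tfrac12\big(\psi(x-t)+\psi(x+t)\big).$$

On $Q$, let $\Pi_Q=\Pi_1\cdots\Pi_c$, where $\Pi_j$ acts on $x_j$. Since $\mathrm{Id}-\Pi_Q=\sum_j\Pi_1\cdots\Pi_{j-1}(\mathrm{Id}-\Pi_j)$, the first bound gives $\int_Q|f-\Pi_Qf|\le C\ell^2\mu(Q)$. The function $f-\Pi_Qf$ is separately convex, because $\Pi_Qf$ is multi-affine. Applying the second bound in each variable in turn yields

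$$\sup_{\frac12Q}|f-\Pi_Qf|\le C\ell^{2-c}\mu(Q). \tag{11}$$

**Counting cubes.** Let $e(Q)$ be the uniform distance on $Q$ from $f$ to the multi-affine polynomials. We claim that, for every $\varepsilon>0$,

$$\#\{Q\text{ dyadic}:e(Q)>\varepsilon\}\le C\varepsilon^{1-c}. \tag{12}$$

Since $e(Q)\le c\ell$, only sides $\ell\ge\varepsilon/c$ occur. Call $Q$ *interior* if $3Q\subset[0,1]^c$. There are $O(\ell^{1-c})$ non-interior cubes of side $\ell$, and so $O(\varepsilon^{1-c})$ in all.

For interior cubes, (11) gives $e(Q)\le C\ell^{2-c}\mu(3Q)$. At most $C\ell^{2-c}/\varepsilon$ of those with side $\ell$ are therefore counted. Summing over $\ell$ proves (12) when $c\ge3$.

When $c=2$, this sum has an extra logarithm, which we now remove. If $Q$ is interior and $e(Q)>\varepsilon$, one of the nine dyadic squares making up $3Q$ has mass greater than $\kappa\varepsilon$. It thus suffices to show that $O(1/\varepsilon)$ dyadic squares have $\mu(Q)>\varepsilon$.

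Let $m(y,\ell)$ be the mass of the square $S$ with center $y$ and side $2\ell$, and suppose $S\subset[0,1]^2$. By (11) and separate convexity, the first derivatives of $f-\Pi_Sf$ are at most $Cm(y,\ell)/\ell$ in absolute value on $\frac14S$. Its pure second derivatives are those of $f$. Integrating them along lines gives

$$m(y,\ell')\le C\,\frac{\ell'}{\ell}\,m(y,\ell) \tag{13}$$

for $\ell'\le\ell/4$. The inequality is trivial for $\ell/4<\ell'\le\ell$.

Start from a dyadic square of mass greater than $\varepsilon$. As long as possible, move to a touching dyadic square of the same size with more than twice the mass. The walk stops at a *terminal* square $Q$ after at most $\log_2(\mu(Q)/\varepsilon)$ moves. The number of starting squares that lead to $Q$ is at most

$$\big(1+2\log_2(\mu(Q)/\varepsilon)\big)^2\le C\sqrt{\mu(Q)/\varepsilon}.$$

It remains to show that the sum of $\sqrt{\mu(Q)}$ over terminal squares is $O(\varepsilon^{-1/2})$.

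Terminal squares have $\varepsilon<\mu(Q)\le4\ell$. The non-interior ones contribute $O(\ell^{-1/2})$ for each dyadic side $\ell\ge\varepsilon/4$, hence $O(\varepsilon^{-1/2})$ in total.

If $Q$ is interior and terminal, and $y\in Q$, then $\mu(Q)\le m(y,\ell)\le\mu(3Q)\le17\mu(Q)$. Consequently

$$\sqrt{\mu(Q)}\le\sqrt{17}\int_Qm(y,\ell)^{-1/2}\,d\mu(y).$$

Fix $y$ outside the dyadic grid lines, which have measure zero. Let $\ell_0$ be the smallest side of an interior terminal square containing $y$, if there is one. By (13), every such square of side $\ell$ has $m(y,\ell)\ge\kappa\varepsilon\ell/\ell_0$. The integrands at $y$ therefore add up to $O(\varepsilon^{-1/2})$. Since $\mu$ has total mass at most $4$, this proves (12).

**Encoding.** Starting from $[0,1]^c$, subdivide each dyadic cube with $e(Q)>\varepsilon$. By (12), the resulting tree has $O(\varepsilon^{1-c})$ nodes. It can be described with one bit per node.

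At each node choose a multi-affine polynomial $P_Q$, with values in $\varepsilon\mathbb Z$ at the vertices of $Q$, such that $|f-P_Q|\le e(Q)+\varepsilon$ on $Q$. The polynomial at the root takes $O(\ln(1/\varepsilon))$ bits. On a child $Q'$ of $Q$ we have $|P_{Q'}-P_Q|\le4e(Q)$. Given $P_Q$, a self-delimiting code for the vertex values therefore describes $P_{Q'}$ with $O(\lceil\log_2(e(Q)/\varepsilon)\rceil)$ bits. By (12),

$$\sum_{Q:\,e(Q)>\varepsilon}\Big\lceil\log_2\frac{e(Q)}\varepsilon\Big\rceil=\sum_{i\ge0}\#\{Q:e(Q)>2^i\varepsilon\}\le C\varepsilon^{1-c}.$$

The whole code has $O(\varepsilon^{1-c})$ bits, and the polynomials on the leaves determine $f$ to within $2\varepsilon$. □
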